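\documentclass[a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newenvironment{Proof}{\noindent\textbf{Proof: }}{\hspace*{\fill}$\square$\medskip}

\title{On Using Last Choices to Prove\\ Stability in Acyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lebedev, Mathieu, Viennot, Gai, Reynier and de Montgolfier proved that a
finite network with strict acyclic preferences has exactly one stable
configuration, whatever its acceptance graph and its quotas. We give a short
self-contained proof. Some two peers rank each other \emph{last}. Their link
has no influence on any other link, so it can be deleted with all quotas left
as they are, and one induction yields existence and uniqueness together. The
same deletion shows that every sequence of active initiatives is finite, and it
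recovers the original convergence bounds for best mate initiatives.
\end{abstract}

\noindent\textbf{Keywords:} P2P networks, stable $b$-matchings, acyclic
preferences

\section{Introduction}

In many peer-to-peer (P2P) applications, a peer can maintain only a few
connections, and it replaces a partner whenever a better one is willing to
collaborate. Lebedev \emph{et al.}~\cite{LMV06} described this behavior as a
stable $b$-matching problem. They observed that usual ranking criteria, such as
bandwidth or latency, produce \emph{acyclic} preferences. Their main theorem
states that a finite network with strict acyclic preferences has a unique
stable configuration. They also showed that the peers reach it on their own.

Our contribution is a simpler proof of this theorem, under the same hypotheses.
The usual way to take an acyclic instance apart is to begin with two peers that
rank each other first. Their link is easy to decide, but it uses up quota and
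thereby alters the problem faced by the remaining links. We begin instead with
two peers that rank each other last. Their link alters nothing, so we can solve
the instance without it and decide it afterwards.

Section~\ref{sec:background} reviews the earlier arguments.
Sections~\ref{sec:model} and~\ref{sec:acyclic} contain the definitions. The
whole proof is in Section~\ref{sec:stability} and relies on no outside result.
In Section~\ref{sec:convergence} we apply the same deletion to the dynamics.

\section{Background: earlier proofs}
\label{sec:background}

Stable matchings were introduced by Gale and Shapley~\cite{GS62}, who showed
that they always exist in two-sided markets and may fail to exist among
roommates. For acyclic preferences, we know of three routes to existence and
uniqueness.

The original proof~\cite{LMV06} consists of two separate constructions of a
preference cycle. One alternates between two distinct stable configurations,
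and gives uniqueness. The other starts from a sequence of initiatives that
revisits a configuration, and gives existence.

The second route removes \emph{loving pairs}, whose members rank each other
first. For unit quotas this is a classical method, used by Bartholdi and
Trick~\cite{BT86} for a class of single-peaked preferences and recently by
Kuwahara and Sugano~\cite[Appendix D.3]{KS26} for trees. With general quotas it
appears in the convergence analysis of~\cite{LMV06}. One discards the peers
whose quota is zero, finds a loving pair, and shows that every stable
configuration contains it. One then lowers two quotas, and checks that the
stable configurations of the new instance correspond to those of the old one.
This is the simplest earlier proof known to us.

The third route first shows that acyclic preferences come from a single ranking
of all the pairs~\cite{RN07,GLM07}, which is the setting of Abraham \emph{et
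al.}~\cite{ALMO08}. A greedy pass along that ranking builds a configuration,
which is then shown to be stable and to be the only such one. A global ranking
also supplies a lexicographic potential for the dynamics~\cite{AGM11}.

Our proof borrows from this work. We find our pair with the walk that produces
a loving pair in~\cite[Theorem 2]{LMV06}, following last choices instead of
first ones. Once unrolled, our induction computes the greedy configuration. The
principle that decisions with acyclic dependencies have a unique solution is
also old: see Robert~\cite{Rob86} for Boolean networks, and Holroyd, Martin and
Peres~\cite{HMP17} for its use in stable matching. The step we have not seen
elsewhere is to base the induction on a pair of mutual last choices. Compared
with the second route, it needs no forced pair, no change of quotas and no case
for exhausted peers. Compared with the third, it needs no global ranking and no
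algorithm to verify.

\section{Networks and configurations}
\label{sec:model}

We use the model of~\cite{LMV06}. An \emph{instance} $L$ has a finite set $P$
of $n$ peers and a simple undirected \emph{acceptance graph} on $P$, whose $m$
edges are called \emph{pairs}. Each peer $x$ has an integer \emph{quota}
$b(x)\geq 0$ and a list that ranks its neighbors without ties.

A \emph{configuration} is a set $C$ of pairs in which each peer $x$ has at most
$b(x)$ partners, called its \emph{mates}. A peer with fewer is
\emph{under-mated}. A pair outside $C$ \emph{blocks} $C$ if each of its members
is under-mated or likes the other better than its worst mate. A configuration
is \emph{stable} if no pair blocks it. A member fails the blocking condition
exactly when its quota is filled with better mates, so the definition reads:
\begin{equation}
\label{eq:block}
\begin{array}{c}
\text{a pair $\{x,y\}\notin C$ blocks $C$ unless $x$ has $b(x)$ mates it
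prefers to $y$,}\\
\text{or $y$ has $b(y)$ mates it prefers to $x$.}
\end{array}
\end{equation}

The network evolves through \emph{initiatives}, taken by one peer at a time. In
an \emph{active} initiative, the peer forms a blocking pair that contains it.
The pair is added to $C$, and each of its two members that now exceeds its
quota drops its worst mate. Any other initiative leaves $C$ unchanged. In a
\emph{best mate} initiative, the peer forms the blocking pair it likes best,
and it is inactive only if it belongs to none.

\section{Acyclic preferences}
\label{sec:acyclic}

A \emph{preference cycle} is a cycle of the acceptance graph, on three or more
distinct peers, along which every peer prefers its successor to its
predecessor. An instance without such a cycle is \emph{acyclic}. Examples
include rankings by a value attached to each peer, such as upload capacity, and
rankings by a value attached to each pair, such as round trip
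time~\cite{LMV06}.

Deleting a pair from the acceptance graph, and hence from the two lists
concerned, cannot create a preference cycle. Acyclicity is therefore preserved
by deletion.

\section{Stability result}
\label{sec:stability}

\begin{thm}[{\cite[Theorem 1]{LMV06}}]
\label{thm:main}
Every acyclic instance has exactly one stable configuration.
\end{thm}

\begin{Proof}
We use induction on $m$. If $m=0$, the only configuration is the empty one, and
it is stable.

Let $m>0$. Start at a peer that has a neighbor, and keep moving from the
current peer to its last choice until the walk closes a cycle. If this cycle
had three or more peers, each of them would prefer its predecessor to its
successor, and the reversed cycle would be a preference cycle. So it consists
of two peers $p$ and $q$ that rank each other last. Let $L'$ be $L$ with the
pair $e=\{p,q\}$ deleted and the same quotas. By induction, $L'$ has a unique
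stable configuration $S'$.

For a configuration $C$ of $L$, put $C'=C\setminus\{e\}$. Neither $p$ nor $q$
prefers the other to anyone, so $e$ is never counted in~\eqref{eq:block}. Hence
\begin{equation}
\label{eq:same}
\text{a pair other than $e$ blocks $C$ in $L$ if and only if it blocks $C'$ in
$L'$.}
\end{equation}
Thus $C$ is stable if and only if $C'=S'$ and $e$ does not block $C$. This
leaves two candidates, $S'$ and $S'\cup\{e\}$. If $p$ and $q$ are both
under-mated in $S'$, then $e$ blocks the first, while the second respects the
quotas and is stable. Otherwise, the second exceeds a quota, while the first is
not blocked by $e$ and is stable.
\end{Proof}

In~\cite{LMV06}, convergence is a by-product of the existence proof. We did not
need the dynamics to prove Theorem~\ref{thm:main}, so we now check that nothing
has been lost.

\section{Convergence results}
\label{sec:convergence}

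Let $S$ be the stable configuration of an acyclic instance $L$. When $m>0$, we
keep the notation $e$, $p$, $q$, $L'$, $S'$ and $C'$ of the proof above. An
active initiative of $L$ acts on $C'$ in one of two ways.
\begin{itemize}
\item[(a)] \emph{Forming $e$ does not change $C'$.} Indeed, $e$ blocks only
when $p$ and $q$ are both under-mated, so nobody is dropped.
\item[(b)] \emph{Forming a pair $f\neq e$ changes $C'$ exactly as forming $f$
in $L'$ does.} Indeed, $f$ blocks $C'$ by~\eqref{eq:same}. Once $f$ is added, a
member $x$ of $f$ drops a mate $z$ if and only if it has $b(x)$ mates it
prefers to $z$, and $e$ never contributes to this count.
\end{itemize}

\begin{cor}[{cf.\ \cite[Corollary 1]{LMV06}}]
\label{cor:finite}
In an acyclic instance, from any initial configuration, every sequence of
active initiatives has fewer than $2^m$ steps. A sequence that cannot be
extended ends in $S$.
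\end{cor}

\begin{Proof}
We use induction on $m$, the case $m=0$ being clear. By (a) and (b), the steps
that do not form $e$ make up a sequence of active initiatives of $L'$, so there
are at most $2^{m-1}-1$ of them. Two consecutive steps cannot both form $e$, so
at most $2^{m-1}$ steps do. Finally, a sequence that cannot be extended ends in
a stable configuration, which is $S$ by Theorem~\ref{thm:main}.
\end{Proof}

Best mate initiatives admit a better bound. Let $B=\sum_{x\in P}b(x)$ and
$k=|S|$. Since $S$ respects the quotas, $k\leq B/2$.

\begin{thm}
\label{thm:schedule}
In an acyclic instance, the pairs of $S$ can be numbered $s_1,\dots,s_k$ so
that the following holds from any initial configuration. A finite sequence of
best mate initiatives, active or not, ends in $S$ if it contains an initiative
by a member of $s_1$, a later one by a member of $s_2$, and so on up to $s_k$.
\end{thm}

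\begin{Proof}
We use induction on $m$, the case $m=0$ being clear. Take the numbering of
$S'$, and put $e$ at the end if $e\in S$.

A best mate initiative of a peer $x$ in $L$ acts on $C'$ as a best mate
initiative of $x$ in $L'$. To see this, suppose first that $x$ belongs to a
blocking pair other than $e$. As $e$ is ranked last, \eqref{eq:same} shows that
$x$ chooses the same pair in both instances, and (b) applies. Otherwise $x$ is
inactive in $L'$, and in $L$ it can only form $e$, so (a) applies.

By induction, $C'=S'$ once the initiatives required for the pairs of $S'$ have
been taken, and this persists because $S'$ is stable in $L'$. From then on, $C$
is $S'$ or $S'\cup\{e\}$. If $e\notin S$, the latter exceeds a quota, so $C=S$.
If $e\in S$, then either $C=S$ already, or $C=S'$ and $e$ is its only blocking
pair. In that case the next initiative of $p$ or $q$ produces $S$.
\end{Proof}

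The bounds of~\cite[Section 6]{LMV06} follow, for best mate initiatives and any
initial configuration. Giving the initiative to one member of each $s_i$ in
turn reaches $S$ in at most $B/2$ initiatives. If every peer takes an
initiative in each period of $t$ seconds, then the $i$-th period serves $s_i$,
and $S$ is reached within $Bt/2$ seconds.

Suppose finally that the initiators are drawn independently and uniformly among
$n\geq 2$ peers. The wait for a member of $s_i$ is geometric with mean $n/2$,
so reaching $S$ takes at most $nB/4$ initiatives on average. Each wait exceeds
$\lceil 2n\ln n\rceil$ with probability at most $n^{-4}$, and $k\leq n^2$.
Hence $O(nB\log n)$ initiatives suffice with probability at least $1-n^{-2}$.

\section{Future Work and Conclusions}

The induction handles one pair at a time, so it does not measure the progress
that different parts of a network make simultaneously. We have not tried to
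improve the convergence bounds, which Mathieu~\cite{Mat08} studies in more
detail. It would be interesting to know whether deleting many last pairs at
once also simplifies that finer analysis.

For finite networks with strict and fixed acyclic preferences, existence,
uniqueness and convergence all follow from one observation: two peers rank each
other last, and the rest of the network behaves as if their link did not exist.

\end{document}
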